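# On the Symmetric Extensions of Rational Closure to the ABox

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are two standard ways of extending rational closure from a TBox to named individuals. The skeptical closure of Giordano, Gliozzi, Olivetti and Pozzato treats all individuals alike, but fails Rational Monotonicity. The closure of Casini and Straccia satisfies this rule, but depends on an ordering of the individuals. We ask which other extensions are possible. We work in $\mathcal{ALC}$ with a typicality operator in the TBox only. An extension is *admissible* if it satisfies six postulates, which express preferential reasoning, agreement with the closure of the TBox, locality and independence from presentation. We prove that the skeptical closure is the weakest admissible extension. Continuum many admissible extensions are *symmetric*, that is, invariant under renaming of individuals. Nevertheless, each of them is contained in one of three explicit closures, and these three are the only ones among them that satisfy Rational Monotonicity. If duplicating an individual must not affect the conclusions, there are again exactly three maximal admissible extensions, and Rational Monotonicity is impossible. Instance checking is ExpTime-complete for all six maximal closures.

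## 1 Introduction

Nonmonotonic Description Logics (DLs) describe what the members of a class are normally like. With the typicality operator $\mathbf T$ one can write $\mathbf T(\mathit{Bird})\sqsubseteq \mathit{Fly}$ and $\mathbf T(\mathit{Penguin})\sqsubseteq\neg \mathit{Fly}$. The rational closure of Lehmann and Magidor [17] then gives every concept a rank, which measures how exceptional it is, and uses the ranks to derive further defeasible inclusions.

For named individuals, ranks alone do not settle what to conclude. Suppose that a bird and a penguin travel together, so that both fly or neither does. If both fly, their ranks are at best $0$ and $2$. If neither does, both have rank $1$. Making one individual more typical makes the other less so.

Giordano, Gliozzi, Olivetti and Pozzato [11] keep all minimal assignments of ranks and accept the conclusions common to them. Casini and Straccia [5] fix an order on the individuals and let earlier ones prevail. The second solution satisfies Rational Monotonicity, the rule from which rational closure takes its name, but needs an order that the knowledge base does not supply. This suggests a question. *Is the skeptical closure of [11] forced by the closure of the TBox, and how far can it be strengthened without favouring any individual?*

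We answer this for $\mathcal{ALC}$, with ABoxes that do not mention $\mathbf T$, relative to six postulates on the consequence relation. The postulates do not assign ranks to individuals. We prove, however, that every relation satisfying them selects among rank assignments by one rule, the same for all knowledge bases. It follows that the skeptical closure contains exactly the conclusions that the postulates force.

Our main result concerns the opposite end. Every symmetric closure satisfying the postulates is contained in one of three *counting closures*. These compare, for each $\theta\ge 1$, the number of individuals of rank at least $\theta$. The first examines $\theta$ in increasing order and the second in decreasing order. The third examines $\theta=1$ and then the other values in decreasing order. They are also the only symmetric closures that satisfy the postulates and Rational Monotonicity. Exactly one of them keeps all the conclusions common to all orderings of the individuals.

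One may object to counting, since copying the assertions about an individual to a new name can then change the conclusions. If this is forbidden, we again obtain exactly three maximal closures, which compare sets of individuals by inclusion. Each is strictly stronger than the skeptical closure and has the same complexity.

## 2 The operator T and the Ranks of Individuals

We assume infinitely many concept, role and individual names. A *concept* is an $\mathcal{ALC}$ concept, without $\mathbf T$. As in [11], interpretations are finite and satisfy the unique name assumption.

**Definition 2.1 (Knowledge base).** A TBox $\mathcal T$ is a finite set of strict inclusions $C\sqsubseteq D$ and *defaults* $\mathbf T(C)\sqsubseteq D$. We call $C$ the *antecedent* of the default. An ABox $\mathcal A$ is a finite nonempty set of assertions $C(a)$ and $R(a,b)$. A knowledge base is a pair $K=(\mathcal T,\mathcal A)$.

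A *rational model* is an interpretation with a function from its domain to $\mathbb N$, and $\mathbf T(C)$ denotes the instances of $C$ with the least value. A concept $C$ is *exceptional* for a TBox if all rational models of that TBox satisfy $\mathbf T(\top)\sqsubseteq\neg C$.

**Definition 2.2 (Rational closure of a TBox [11]).** Let $E_0=\mathcal T$. Obtain $E_{i+1}$ from $E_i$ by deleting the defaults whose antecedent is not exceptional for $E_i$. Let $\mathit{rank}_{\mathcal T}(C)$ be the least $i$ such that $C$ is not exceptional for $E_i$, or $\infty$ if there is none. The default $\mathbf T(C)\sqsubseteq D$ belongs to $\overline{\mathcal T}$ if $\mathit{rank}_{\mathcal T}(C)<\mathit{rank}_{\mathcal T}(C\sqcap\neg D)$ or $\mathit{rank}_{\mathcal T}(C)=\infty$.

**Definition 2.3 (Rank of an element).** The *strict part* $\mathcal T^s$ consists of the strict inclusions of $\mathcal T$, together with $C\sqsubseteq\bot$ for each antecedent $C$ of infinite rank. In a classical model of $\mathcal T^s$, the rank $\rho(d)$ of an element $d$ is the least $i$ such that $d$ satisfies $\neg C\sqcup D$ for every default $\mathbf T(C)\sqsubseteq D$ of $E_i$.

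The next fact is known in various forms [2, 12]. We prove it for completeness.

**Proposition 2.4.** *Every rational model of any $E_i$ satisfies $\mathcal T^s$. Moreover, $\mathit{rank}_{\mathcal T}(C)$ is the least rank of an instance of $C$ in a model of $\mathcal T^s$, or $\infty$ if there is no such instance.*

**Proof.** Let $E_\infty$ be the eventual value of the sequence $E_i$. Suppose that some antecedent of $E_\infty$ is nonempty in a rational model of $E_\infty$. Take a lowest element $d$ in the union of these antecedents, and move it strictly below all other elements. Since $d$ was typical for each of these antecedents containing it, we still have a model of $E_\infty$. So an antecedent of infinite rank is not exceptional for $E_\infty$, a contradiction. This proves the first claim.

If $C$ is not exceptional for $E_i$, some rational model of $E_i$ has an element in $\mathbf T(\top)$ and in $C$. This element is typical for every concept containing it, so its rank is at most $i$.

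Conversely, let $d$ be an instance of $C$ with $\rho(d)=i$. By the previous paragraph, each antecedent of finite rank $j$ has an instance of rank at most $j$ in some model of $\mathcal T^s$. Take the disjoint union of these models and the model containing $d$, and give each element $e$ the value $\max(\rho(e),i)$. The typical instances of an antecedent of rank $j\ge i$ have rank at most $j$, so they satisfy its defaults. We obtain a rational model of $E_i$ with $d$ in $\mathbf T(\top)$. Hence $\mathit{rank}_{\mathcal T}(C)\le i$. ■

An element of rank $i>0$ violates a default whose antecedent has rank $i-1$. Thus, if $\mathcal T^s$ is satisfiable, the ranks that occur in its models form an interval $\{0,\dots,n\}$. We call $n$ the *height* of $\mathcal T$.

**Definition 2.5 (Rank vectors and profiles).** Let $K=(\mathcal T,\mathcal A)$, and let $I$ be the set of individuals of $\mathcal A$. A *model* of $K$ is a classical model of $\mathcal T^s$ and $\mathcal A$, and $K$ is *consistent* if it has one. The *rank vector* of a model is $(\rho(a))_{a\in I}$. We write $V(K)\subseteq\mathbb N^I$ for the finite set of these vectors.

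Let $\Gamma$ be a finite set of concepts closed under subconcepts. The *$\Gamma$-type* of an element is the set of members of $\Gamma$ that it satisfies. We identify a type with the conjunction of its members and the negations of the other members of $\Gamma$. The *$\Gamma$-profile* of a model maps each $a\in I$ to its $\Gamma$-type. When $\Gamma$ is the set $\mathit{sub}(\mathcal T)$ of subconcepts of $\mathcal T$, we speak of $\mathcal T$-types and $\mathcal T$-profiles.

The $\mathcal T$-type of an element determines its rank. We compare vectors coordinatewise, and write $\mathrm{Min}(X)$ for the set of minimal vectors of $X$.

The construction of [11] associates with a rank assignment $k$ the assertions $(\neg C\sqcup D)(a)$ such that $\mathbf T(C)\sqsubseteq D\in\overline{\mathcal T}$ and $k(a)\le \mathit{rank}_{\mathcal T}(C)$. Here $C$ and $D$ range over the subconcepts of $K$ and of the query, and their negations. The *skeptical closure* consists of what follows under every minimal consistent assignment. We let assignments start at $0$ and perform the classical tests relative to $\mathcal T^s$.

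By Proposition 2.4, the defaults of $\mathcal T$ belong to $\overline{\mathcal T}$, and the assertions associated with $k$ hold exactly when $\rho(a)\le k(a)$ for all $a$. Therefore:

**Proposition 2.6.** *An assertion $C(a)$ is in the skeptical closure of $K$ iff it holds in all models of $K$ whose rank vector is in $\mathrm{Min}(V(K))$.*

## 3 A Semantical Characterization of Admissible Closures

In this section we state the postulates and determine their semantics. A *closure* is a relation $K\Vdash C(a)$ between knowledge bases and concept assertions about their individuals. Below, $F$ and $G$ range over such assertions, and $K+G$ is $K$ with $G$ added to its ABox.

**Definition 3.1 (Admissible closure).** A closure is *admissible* if it satisfies the following postulates.

- **(P1) Classical closure.** If $F$ holds in all models of $K$ that satisfy some finite set of conclusions of $K$, then $K\Vdash F$. If $K$ is consistent, then $K\not\Vdash\bot(a)$.
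- **(P2) Or and Cautious Monotonicity.** If $K+C(b)\Vdash F$ and $K+D(b)\Vdash F$, then $K+(C\sqcup D)(b)\Vdash F$, for $b$ an individual of $K$. If $K\Vdash G$ and $K\Vdash F$, then $K+G\Vdash F$.
- **(P3) Agreement.** $(\mathcal T,\{C(a)\})\Vdash D(a)$ iff $\mathbf T(C)\sqsubseteq D\in\overline{\mathcal T}$.
- **(P4) Locality.** If $\mathcal A$ and $\mathcal B$ share no individual and $(\mathcal T,\mathcal B)$ is consistent, then $(\mathcal T,\mathcal A\cup\mathcal B)$ and $(\mathcal T,\mathcal A)$ have the same conclusions about the individuals of $\mathcal A$.
- **(P5) ABox equivalence.** Let $\Gamma=\mathit{sub}(\mathcal T)\cup \mathit{sub}(C)$. If $(\mathcal T,\mathcal A)$ and $(\mathcal T,\mathcal B)$ have the same individuals and the same set of $\Gamma$-profiles, then both or neither conclude $C(a)$.
- **(P6) TBox equivalence.** Suppose that $\overline{\mathcal T}$ and $\overline{\mathcal T'}$ contain the same defaults over the concept and role names of $\mathcal A$ and $C$. Suppose also that no role used in a role assertion of $\mathcal A$ occurs in $\mathcal T$ or $\mathcal T'$. Then $(\mathcal T,\mathcal A)\Vdash C(a)$ iff $(\mathcal T',\mathcal A)\Vdash C(a)$.

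Postulates (P1) and (P2) express preferential reasoning [15] that preserves consistency. Postulate (P5) is a strong form of Left Logical Equivalence: only what the ABox says about the concepts of the TBox and the query matters. Postulate (P6) says that the TBox acts through its rational closure on the vocabulary in use. Its restriction on roles is needed even classically. For example, $\{A\sqsubseteq\forall R.\neg A,\ \neg A\sqsubseteq\forall R.A\}$ has the same closure over $\{R\}$ as the empty TBox, but is inconsistent with $R(a,a)$.

**Definition 3.2 (Further properties).**

- A closure is *symmetric* if it is invariant under bijective renamings of individuals.
- It is *rational* if it satisfies Rational Monotonicity: $K\Vdash F$ and $K\not\Vdash\neg D(b)$ imply $K+D(b)\Vdash F$.
- It *ignores duplicates* if $(\mathcal T,\mathcal A)$ and $(\mathcal T,\mathcal A\cup\mathcal A[a'/a])$ have the same conclusions about the individuals of $\mathcal A$. Here $a$ occurs in $\mathcal A$, $a'$ does not, and $\mathcal A[a'/a]$ is $\mathcal A$ with $a$ replaced by $a'$.

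**Definition 3.3 (Selection rule).** A *selection rule* $c$ assigns a nonempty subset $c(X)\subseteq X$ to every finite nonempty $X\subseteq\mathbb N^I$, for every finite nonempty set $I$ of individuals. A model of $K$ is *selected* if its rank vector is in $c(V(K))$. We write $K\Vdash_cF$ if $F$ holds in all selected models, which is vacuously so when $K$ is inconsistent. The rule is *admissible* if:

- **(S1)** $Y\subseteq X$ implies $c(X)\cap Y\subseteq c(Y)$;
- **(S2)** $c(X)\subseteq Y\subseteq X$ implies $c(Y)=c(X)$;
- **(S3)** if $X$ and $Y$ concern disjoint sets of individuals, the projection of $c(X\times Y)$ to the first factor is $c(X)$;
- **(S4)** $c(X)=\{\min X\}$ when there is one individual;
- **(S5)** $c(\varphi X)=\varphi\,c(X)$ for every strictly increasing $\varphi:\mathbb N\to\mathbb N$ with $\varphi(0)=0$, applied coordinatewise.

**Proposition 3.4.** *If $c$ satisfies (S1)–(S4), then $c(X)\subseteq\mathrm{Min}(X)$, and $c(Y)=c(X)$ whenever $\mathrm{Min}(X)\subseteq Y\subseteq X$. This also holds for rules defined only on vectors with entries at most $n$.*

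**Proof.** We show that $x\le y$ and $x\ne y$ imply $c(\{x,y\})=\{x\}$, by induction on the number of coordinates where they differ. For one coordinate, use (S3) and (S4). Otherwise obtain $z$ from $x$ by copying one differing coordinate of $y$. By induction and (S1), $c(\{x,z,y\})=\{x\}$, so (S2) gives the claim. The two statements now follow from (S1) and (S2), respectively. ■

**Theorem 3.5 (Soundness).** *If $c$ is admissible, so is $\Vdash_c$.*

**Proof.** Postulates (P1) and (P5) are immediate, and (P3) follows from (S4) and Proposition 2.4.

For (P2), a selected model of $K+(C\sqcup D)(b)$ that satisfies $C(b)$ is selected for $K+C(b)$, by (S1), and likewise for $D$. This gives Or. If $K\Vdash_cG$, then $c(V(K))\subseteq V(K+G)\subseteq V(K)$, so (S2) gives Cautious Monotonicity.

For (P4), disjoint unions show that $V(\mathcal T,\mathcal A\cup\mathcal B)=V(\mathcal T,\mathcal A)\times V(\mathcal T,\mathcal B)$. By (S3), a selected model for $\mathcal A\cup\mathcal B$ is selected for $\mathcal A$. Also by (S3), a selected model for $\mathcal A$ extends by disjoint union to one for $\mathcal A\cup\mathcal B$.

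For (P6), let $\Gamma$ consist of the subconcepts of $\mathcal A$ and $C$. Call an assignment $h$ of $\Gamma$-types to the individuals *coherent* if:

- each $h(b)$ has finite rank and contains the concepts asserted of $b$;
- whenever $R(b,b')\in\mathcal A$, we have $D\in h(b')$ for each $\forall R.D\in h(b)$, and $D\notin h(b')$ for each $\exists R.D\in\Gamma\setminus h(b)$.

Put $v_{\mathcal T}(h)=(\mathit{rank}_{\mathcal T}(h(b)))_b$. Every model of $(\mathcal T,\mathcal A)$ has a coherent profile $h$, and its rank vector is at least $v_{\mathcal T}(h)$.

Conversely, let $h$ be coherent. For each $b$, take a model of $\mathcal T^s$ with an instance of $h(b)$ of least possible rank, and name this instance $b$. Form the disjoint union and add the asserted edges. Coherence ensures, by induction on concepts, that all $\Gamma$-types are preserved. The $\mathcal T$-types are preserved because the roles of these edges do not occur in $\mathcal T$. So $h$ is realized with rank vector exactly $v_{\mathcal T}(h)$.

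Let $X_{\mathcal T}$ be the set of vectors $v_{\mathcal T}(h)$ with $h$ coherent. By Proposition 3.4, the profiles of the selected models are exactly the coherent $h$ with $v_{\mathcal T}(h)\in c(X_{\mathcal T})$.

A type $t$ has infinite rank iff $\mathbf T(t)\sqsubseteq\bot\in\overline{\mathcal T}$. Among types of finite rank, $t$ has smaller rank than $t'$ iff $\mathbf T(t\sqcup t')\sqsubseteq\neg t'\in\overline{\mathcal T}$, and the least rank is $0$. So $\mathcal T$ and $\mathcal T'$ have the same coherent assignments. Moreover, $v_{\mathcal T}=\varphi v$ and $v_{\mathcal T'}=\varphi'v$ for a common $v$ and maps $\varphi,\varphi'$ as in (S5). Hence the same profiles are selected. ■

For the converse we need ABoxes that express a prescribed list of alternatives. Fix $\mathcal T$ with $\mathcal T^s$ satisfiable, and a finite nonempty set $I$ of individuals. A *scenario* $s$ assigns to each $b\in I$ a concept $s(b)$ that, relative to $\mathcal T^s$, is satisfiable and implies a single $\mathcal T$-type. It thus determines a $\mathcal T$-profile $[s]$.

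Let $s_1,\dots,s_q$ be scenarios, possibly with repetitions. Choose $a\in I$, a role $u$ and concept names $\mathit{Id}_b,Z_1,\dots,Z_q$, with the role and concept names new to $\mathcal T$ and to the scenarios. Put $W_j=Z_j\sqcap\mathop{\sqcap}_{i\ne j}\neg Z_i$. A *menu* for the list is the ABox $\mathcal G$ that contains $u(a,b)$ and $\mathit{Id}_b(b)$ for each $b\ne a$, and asserts of $a$ the concept
$$\bigsqcup_{j=1}^q\Big(W_j\sqcap s_j(a)\sqcap\mathop{\sqcap}_{b\ne a}\forall u.\big(\neg \mathit{Id}_b\sqcup(W_j\sqcap s_j(b))\big)\Big).$$

Every model of $(\mathcal T,\mathcal G)$ is in exactly one *case* $j$, meaning that each $b\in I$ satisfies $W_j\sqcap s_j(b)$. Every case occurs: take any instances of the concepts $s_j(b)$ in disjoint models of $\mathcal T^s$, and interpret the new names accordingly.

We also need a simplest TBox of each height. The *ladder* $\mathcal L_n$ consists of
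$$L_{i+1}\sqsubseteq L_i,\qquad \mathbf T(L_i)\sqsubseteq\neg L_{i+1}\qquad(0\le i<n),$$
where $L_0=\top$ and $L_1,\dots,L_n$ are distinct concept names. By induction, $E_i$ retains the defaults with index at least $i$. Hence $\rho(d)$ is the largest $i$ such that $d$ is in $L_i$. There is one $\mathcal L_n$-type $\Lambda_i$ for each rank $i$, so we identify $\mathcal L_n$-profiles with rank vectors.

For $X\subseteq\{0,\dots,n\}^I$, let $\mathcal G_X$ be a menu with one scenario $(\Lambda_{x_b})_b$ for each $x\in X$. Then $V(\mathcal L_n,\mathcal G_X)=X$, and $W_x(a)$ holds in a model iff its rank vector is $x$.

**Theorem 3.6 (Completeness).** *Every admissible closure is $\Vdash_c$ for an admissible selection rule $c$.*

**Proof.** Let $\Vdash$ be admissible. By (P1), an inconsistent knowledge base concludes everything, so we consider consistent ones. For a menu $\mathcal G$, put
$$J(\mathcal G)=\{j:(\mathcal T,\mathcal G)\not\Vdash\neg W_j(a)\}.$$
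By (P1), this set is nonempty and has the following property.

($*$) If the truth of $F$ in a model depends only on its case, then $(\mathcal T,\mathcal G)\Vdash F$ iff $F$ holds in all cases $j\in J(\mathcal G)$.

Indeed, if $F$ holds in these cases, it follows classically from the conclusions $\neg W_j(a)$ with $j\notin J(\mathcal G)$. If $F$ fails in case $j$, then $\neg W_j(a)$ follows classically from $F$.

**[Fact 1]** *For each nonempty set $P$ of $\mathcal T$-profiles on $I$ there is a nonempty $c_{\mathcal T}(P)\subseteq P$ such that every menu with $\{[s_1],\dots,[s_q]\}=P$ satisfies $J(\mathcal G)=\{j:[s_j]\in c_{\mathcal T}(P)\}$.*

Let $\mathcal G,\mathcal G'$ be menus on $I$, and let $f$ map the cases of $\mathcal G$ onto those of $\mathcal G'$ so that $[s_j]=[s'_{f(j)}]$. We claim that $J(\mathcal G')=f(J(\mathcal G))$.

Suppose first that the names $Z_i$ and $Z'_k$ are all different. Let $\mathcal G''$ be a menu for the scenarios
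$$s''_j(b)=[s_j](b)\sqcap W_j\sqcap W'_{f(j)}.$$
The menus $\mathcal G$ and $\mathcal G''$ have the same profiles over $\mathit{sub}(\mathcal T)\cup \mathit{sub}(\neg W_i)$. So (P5) and ($*$) give $J(\mathcal G)=J(\mathcal G'')$. Since $f$ is onto, the same argument with $\neg W'_k$ gives $J(\mathcal G')=f(J(\mathcal G''))$. If the names overlap, pass through a copy of $\mathcal G$ with new names.

Now take $\mathcal G'=\mathcal G$ and let $f$ exchange two cases with the same profile. This shows that membership of $j$ in $J(\mathcal G)$ depends only on $[s_j]$. Taking for $\mathcal G'$ a fixed menu that lists $P$ without repetitions proves the fact.

**[Fact 2]** *If $P$ is the set of $\mathcal T$-profiles of $K=(\mathcal T,\mathcal A)$, then $K\Vdash C(b)$ iff $C(b)$ holds in all models of $K$ with $\mathcal T$-profile in $c_{\mathcal T}(P)$.*

Let $\Gamma=\mathit{sub}(\mathcal T)\cup \mathit{sub}(C)$. By (P5), we may replace $\mathcal A$ by a menu whose scenarios are the $\Gamma$-profiles of $K$. Apply ($*$) and Fact 1.

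**[Fact 3]** *If $\mathcal T$ has height $n$ and shares no name with the ladder $\mathcal L_n$, then $c_{\mathcal T}(P)=\{h\in P:\rho(h)\in c_{\mathcal L_n}(\rho(P))\}$.*

For each $\mathcal T$-type $t$ satisfiable with $\mathcal T^s$, choose a Boolean combination $\beta_t$ of further new concept names. Do this so that, for each $i\le n$, the concepts $\beta_t$ with $\rho(t)=i$ are satisfiable, pairwise disjoint and exhaustive. Put $t^*=\Lambda_{\rho(t)}\sqcap\beta_t$. Obtain $\mathcal T'$ by adding to $\mathcal T$ the strict inclusions of $\mathcal L_n$ and all equivalences $t\equiv t^*$.

Every model of $\mathcal T^s$, and hence every rational model of any $E_i$, satisfies the added inclusions once the new names are suitably interpreted. By induction on $i$, the sequences $E_i$ of $\mathcal T$ and $\mathcal T'$ retain the same defaults. So $\mathcal T$ and $\mathcal T'$ give the same rank to every concept without the new names.

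Next, $\mathcal T'$ and $\mathcal L_n$ give the same rank to every concept without names of $\mathcal T$. In one direction, a model of $(\mathcal T')^s$ is a model of $\mathcal L_n^s$ with the same ranks. In the other, let $\mathcal M$ be a model of $\mathcal L_n^s$. Each element $d$ satisfies exactly one $t^*$. Attach to $d$ a separate model of $\mathcal T^s$ in which $d$ has type $t$. Interpret the names of $\mathcal T$ by the disjoint union of these models, and all other roles as in $\mathcal M$. Keep the other concept names unchanged on $\mathcal M$, and interpret them on the added elements so that the added inclusions hold. We obtain a model of $(\mathcal T')^s$ in which each $d$ keeps its rank and its concepts without names of $\mathcal T$. Proposition 2.4 gives the equality of ranks.

Let $\mathcal G$ be a menu listing $P$, with auxiliary names new to $\mathcal T'$. Obtain $\mathcal G^*$ by replacing each type $t$ in its scenarios with $t^*$. By (P6), (P5) and (P6), in this order, the knowledge bases
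$$(\mathcal T,\mathcal G),\quad(\mathcal T',\mathcal G),\quad(\mathcal T',\mathcal G^*),\quad(\mathcal L_n,\mathcal G^*)$$
conclude the same assertions $\neg W_j(a)$. Since $\mathcal G^*$ is a menu for $\mathcal L_n$ whose scenarios determine the vectors $\rho(h)$, Fact 1 yields Fact 3.

Any two ladders of height $n$ are disjoint from a third. So Fact 3 also shows that $c_{\mathcal L_n}$ does not depend on the names $L_i$, and we call it $c_n$. Facts 2 and 3 now give:

($\dagger$) If the TBox of $K$ has height $n$, then $K\Vdash F$ iff $F$ holds in all models of $K$ with rank vector in $c_n(V(K))$.

**[Fact 4]** *Each $c_n$ satisfies (S1)–(S4).*

Let $K=(\mathcal L_n,\mathcal G_X)$, let $\emptyset\ne Y\subseteq X$, and put $W_Y=\bigsqcup_{y\in Y}W_y$. By ($\dagger$), $K+W_Y(a)\Vdash\neg W_x(a)$ iff $x\notin c_n(Y)$.

If $x\in Y\setminus c_n(Y)$, both $K+W_Y(a)$ and $K+\neg W_Y(a)$ conclude $\neg W_x(a)$. By Or and ($\dagger$), $x\notin c_n(X)$. This is (S1). If $c_n(X)\subseteq Y$, then $K\Vdash W_Y(a)$, and Cautious Monotonicity gives $c_n(Y)\subseteq c_n(X)$. Together with (S1), this is (S2). For (S3), apply (P4) to $\mathcal G_X\cup\mathcal G_Y$ and the assertions $\neg W_x(a)$. For (S4), apply (P3) with $C=\bigsqcup_{i\in X}\Lambda_i$ and $D=\Lambda_{\min X}$.

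**[Fact 5]** *If $\varphi:\{0,\dots,n\}\to\{0,\dots,m\}$ is strictly increasing and $\varphi(0)=0$, then $c_m(\varphi X)=\varphi\,c_n(X)$.*

Let $\mathcal L$ be the ladder of height $n$ on the names $L_{\varphi(1)},\dots,L_{\varphi(n)}$ of $\mathcal L_m$. In a model of $\mathcal L_m^s$, an element of $\mathcal L$-rank $i$ has $\mathcal L_m$-rank at least $\varphi(i)$. In any model of $\mathcal L^s$, we can interpret the remaining names $L_j$ so that $\mathcal L_m^s$ holds and this rank is exactly $\varphi(i)$. So the two ladders have the same rational closure on concepts that avoid the remaining names.

Take the menu $\mathcal G_X$ for $\mathcal L$, with auxiliary names new to $\mathcal L_m$, and put $\psi(j)=\max\{i:\varphi(i)\le j\}$. Under $\mathcal L_m$, its set of rank vectors is $X^+=\{y:\psi y\in X\}$. By (P6) and ($\dagger$), $c_n(X)=\psi\,c_m(X^+)$. Since $\varphi\psi y\le y$, we have $\mathrm{Min}(X^+)\subseteq\varphi X\subseteq X^+$. Proposition 3.4 gives $c_m(X^+)=c_m(\varphi X)$, and the fact follows.

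Taking for $\varphi$ the inclusion map shows that the $c_n$ are restrictions of one rule $c$. It is admissible by Facts 4 and 5, and $\Vdash$ is $\Vdash_c$ by ($\dagger$). ■

In the next statement, $\delta x$ is the vector $x$ with one coordinate $a$ copied to a new individual $a'$.

**Proposition 3.7.** *Let $c$ and $c'$ be admissible rules.*

1. *$\Vdash_c$ is contained in $\Vdash_{c'}$ iff $c'(X)\subseteq c(X)$ for all $X$.*
2. *$\Vdash_c$ is symmetric iff $c$ commutes with renamings of individuals.*
3. *$\Vdash_c$ is rational iff $c(Y)\subseteq c(X)$ whenever $Y\subseteq X$ and $Y$ meets $c(X)$.*
4. *$\Vdash_c$ ignores duplicates iff $c(\delta X)=\delta\,c(X)$ for all $X$ and $\delta$.*

**Proof.** We have $x\in c(X)$ iff $(\mathcal L_n,\mathcal G_X)\not\Vdash_c\neg W_x(a)$. This gives the forward directions of 1 and 2, and their converses are immediate.

For the forward direction of 3, apply Rational Monotonicity to $\mathcal G_X$ and $W_Y(a)$. Conversely, if $K\not\Vdash_c\neg D(b)$, then $V(K+D(b))$ meets $c(V(K))$. So the selected models of $K+D(b)$ are selected for $K$.

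For 4, let $\mathcal A^+=\mathcal A\cup\mathcal A[a'/a]$, and let $V$ and $V^+$ be the sets of rank vectors of $\mathcal A$ and $\mathcal A^+$. In a model of $\mathcal A$ with vector $x$, we can duplicate the element $a$ with all its concept names and edges. This preserves all concepts and gives a model of $\mathcal A^+$ with vector $\delta x$.

Conversely, a model of $\mathcal A^+$ with vector $y$ gives two models of $\mathcal A$, by reading $a$ as $a$ or as $a'$. The lower of their vectors, $x$, satisfies $\delta x\le y$. Thus $\mathrm{Min}(V^+)\subseteq\delta V\subseteq V^+$, and $c(V^+)=c(\delta V)$. So the conclusions of $\mathcal A^+$ about the old individuals are those true in the models of $\mathcal A$ whose vector $x$ has $\delta x\in c(\delta V)$. Now use menus as in 1. ■

**Theorem 3.8 (The weakest closure).** *The skeptical closure is admissible, is symmetric and ignores duplicates. It is contained in every admissible closure.*

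**Proof.** The rule $\mathrm{Min}$ satisfies (S1)–(S5) and commutes with renaming and duplication. Apply Proposition 2.6, Theorem 3.5 and Proposition 3.7. The containment follows from Theorem 3.6 and Proposition 3.4. ■

## 4 Symmetric Closures Over the ABox

We now determine how far the skeptical closure can be strengthened. For $x\in\mathbb N^I$ and a *threshold* $\theta\ge1$, put
$$x^{\ge\theta}=\{a:x_a\ge\theta\},\qquad m_\theta(x)=|x^{\ge\theta}|.$$

**Definition 4.1 (Counting and inclusion closures).** Let $\sigma$ be one of the following three orders on thresholds:
$$\mathit{up}:\ 1,2,3,4,\dots\qquad \mathit{down}:\ \dots,4,3,2,1\qquad \mathit{mix}:\ 1,\dots,4,3,2.$$
Thus $\mathit{mix}$ puts $1$ first and the other thresholds in decreasing order.

- Write $x<_\sigma y$ if the counts of $x$ and $y$ differ and $m_\theta(x)<m_\theta(y)$ at the $\sigma$-first threshold where they do.
- Write $x\prec_\sigma y$ if $x\ne y$ and $x^{\ge\theta}\subsetneq y^{\ge\theta}$ at the $\sigma$-first threshold where these sets differ.

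The rules $\mathrm{cnt}_\sigma$ and $\mathrm{inc}_\sigma$ select the minimal elements for $<_\sigma$ and $\prec_\sigma$, respectively. They define the *counting closures* and the *inclusion closures*.

**Proposition 4.2.** *These six closures are admissible and symmetric, and strictly contain the skeptical closure. The counting closures are rational and pairwise incomparable. The inclusion closures ignore duplicates and are pairwise incomparable.*

**Proof.** Both relations are strict partial orders, which gives (S1) and (S2). The relation $<_\sigma$ is the strict part of a total preorder, which gives rationality. Condition (S4), symmetry and the invariance of $\prec_\sigma$ under duplication are immediate.

For either relation, if $x$ precedes $y$ then $(x,z)$ precedes $(y,z)$. If $(x,z)$ precedes $(y,w)$, then $x$ precedes $y$ or $z$ precedes $w$. This is because counts add, and the sets of individuals are disjoint unions. So the minimal elements of a product are the pairs of minimal elements, which gives (S3).

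For (S5), note that $(\varphi x)^{\ge\theta}=x^{\ge i}$ for all $\theta$ in the block $\varphi(i-1)<\theta\le\varphi(i)$. In each of the three orders, the earliest members of the blocks are ordered as their indices $i$ are.

Finally, let $X=\{(0,1,3),(1,1,1),(0,2,2)\}$, so that $\mathrm{Min}(X)=X$. Both kinds of rule select only $(0,1,3)$ under $\mathit{up}$, only $(1,1,1)$ under $\mathit{down}$, and only $(0,2,2)$ under $\mathit{mix}$. ■

The next proposition explains where the three orders come from: any long sequence of weights can be grouped so as to imitate one of them.

**Proposition 4.3.** *For all integers $n\ge2$ and $Q\ge1$ there is $N$ with the following property. For any positive reals $\alpha_1,\dots,\alpha_N$ there are $\sigma\in\{\mathit{up},\mathit{down},\mathit{mix}\}$ and integers $0=\varphi(0)<\dots<\varphi(n)\le N$ such that the sums*
$$A_i=\sum_{\varphi(i-1)<\theta\le\varphi(i)}\alpha_\theta\qquad(1\le i\le n)$$
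*satisfy $A_i\ge QA_j$ whenever $i$ comes before $j$ in $\sigma$.*

**Proof.** Put $w(p)=\alpha_1+\dots+\alpha_p$. Colour a triple $p<q<r$ in $\{1,\dots,N\}$ red if $w(r)-w(q)<w(q)-w(p)$, and blue otherwise. By Ramsey's theorem, for large $N$ there are $p_0<\dots<p_{4nQ}$ whose triples all have the same colour.

Put $q_l=p_{2Ql}$ for $0\le l\le2n$, and $g_l=w(q_l)-w(q_{l-1})$ for $l\ge 1$. Each $g_l$ is a sum of $2Q$ consecutive *gaps* $w(p_{k+1})-w(p_k)$.

If the colour is red, each gap exceeds the sum of all later gaps. So $g_l\ge2Qg_{l'}$ for $l<l'$. Take $\varphi(i)=q_i$ for $i\ge1$. Then $A_1\ge g_1$ and $A_i=g_i$ for $i\ge2$, so $\sigma=\mathit{up}$ works.

If the colour is blue, each gap is at least the sum of all earlier gaps. So $g_{l+1}\ge2Q(g_1+\dots+g_l)$. There are two cases.

- If $w(q_0)\ge g_n$, take $\varphi(i)=q_{i-1}$ for $i\ge1$. Then $A_1\ge g_n$ and $A_i=g_{i-1}$ for $i\ge2$, so $\sigma=\mathit{mix}$ works.
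- If $w(q_0)<g_n$, take $\varphi(i)=q_{n-1+i}$ for $i\ge1$. Then $A_1\le2(g_1+\dots+g_n)$ and $A_i=g_{n-1+i}$ for $i\ge2$, so $\sigma=\mathit{down}$ works. ■

**Theorem 4.4 (The maximal symmetric closures).** *Every symmetric admissible closure is contained in one of the three counting closures. These are therefore exactly the maximal symmetric admissible closures.*

**Proof.** Let $c$ be the rule of a symmetric admissible closure. By Proposition 3.7, we must find one $\sigma$ such that $\mathrm{cnt}_\sigma(X)\subseteq c(X)$ for all $X$. Suppose instead that for each of the three orders there are $X_\sigma\subseteq\mathbb N^{I_\sigma}$ and
$$x_\sigma\in\mathrm{cnt}_\sigma(X_\sigma)\setminus c(X_\sigma).$$
We combine these three examples into a set from which $c$ can select nothing.

Choose $n\ge2$ bounding all entries of their vectors, and $s$ bounding all $|I_\sigma|$. Put $Q=n2^{s+1}$ and take $N$ from Proposition 4.3. Write $m(z)=(m_1(z),\dots,m_N(z))$.

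*The set.* Define
$$\Phi(e)=\sum_{\theta=1}^N2^{-e_\theta},\qquad U=\{e\in\mathbb Z^N:\Phi(e)\le1\}.$$
The set $U$ is nonempty and contained in $\mathbb N^N$. By Dickson's lemma it has finitely many minimal elements. Let $B$ be $s$ plus the largest coordinate of any of them, and put $U_B=U\cap[0,B]^N$.

Take a set $I$ of $(N+1)(B+s)$ individuals, put $o_\theta=(N+1-\theta)(B+s)$, and let
$$X=\{z\in\{0,\dots,N\}^I:\ m(z)-o\in U_B\}.$$
For $e\in U_B$, the sequence $|I|,\ o_1+e_1,\ \dots,\ o_N+e_N,\ 0$ decreases by at least $s$ at each step. So every $e\in U_B$ comes from some $z\in X$, and every $z\in X$ takes each value $0,\dots,N$ at least $s$ times. Pick $z\in c(X)$ and put $e=m(z)-o$.

*The vector $e$ is minimal in $U$.* Otherwise there is $e'\in U_B$ with $e'\le e$ and $e'\ne e$. List the individuals by non-increasing rank in $z$. Define $z'$ by letting $z'^{\,\ge\theta}$ consist of the first $o_\theta+e'_\theta$ individuals. Then $z'\in X$, $z'\le z$ and $z'\ne z$. This contradicts Proposition 3.4.

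*Embedding one of the examples.* Apply Proposition 4.3 to $\alpha_\theta=2^{-e_\theta}$, obtaining $\sigma$, $\varphi$ and the sums $A_i$. Since $z$ takes each value at least $s$ times, there is an injection $\iota:I_\sigma\to I$ along which $z$ restricts to $\varphi x_\sigma$. For $y\in X_\sigma$, obtain $z^y$ from $z$ by replacing these coordinates with $\varphi y$. We claim that $z^y\in X$.

Put $v_i=m_i(y)-m_i(x_\sigma)$ for $1\le i\le n$, so that $|v_i|\le s$. The vector $e^y=m(z^y)-o$ is obtained from $e$ by adding $v_i$ on the $i$-th block of thresholds, and nothing beyond $\varphi(n)$. If $v=0$, then $e^y=e$. Otherwise, since $x_\sigma\in\mathrm{cnt}_\sigma(X_\sigma)$, the $\sigma$-first nonzero entry $v_k$ is positive. Hence
$$\Phi(e^y)-\Phi(e)=\sum_{i=1}^nA_i(2^{-v_i}-1)\le-\frac{A_k}{2}+(n-1)2^s\,\frac{A_k}{Q}\le0.$$
So $e^y\in U$. Its coordinates are at most $B$ because $e$ is minimal in $U$. This proves the claim.

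*The contradiction.* The set $Y=\{z^y:y\in X_\sigma\}$ is contained in $X$ and contains $z$. By (S1), $z\in c(Y)$. But $Y$ is the product of a renamed copy of $\varphi X_\sigma$ with a singleton. By (S3) and symmetry, $\varphi x_\sigma\in c(\varphi X_\sigma)$. Extending $\varphi$ to $\mathbb N$ and applying (S5), we get $x_\sigma\in c(X_\sigma)$, contrary to its choice.

The last sentence of the theorem follows from Proposition 4.2. ■

**Theorem 4.5 (The symmetric rational closures).** *A symmetric admissible closure is rational iff it is one of the three counting closures.*

**Proof.** One direction is in Proposition 4.2. For the other, let $c$ be the rule of a rational, symmetric and admissible closure. By Theorem 4.4 there is $\sigma$ such that $\mathrm{cnt}_\sigma(X)\subseteq c(X)$ for all $X$. Suppose that $y\in c(X)\setminus\mathrm{cnt}_\sigma(X)$, and take $x\in\mathrm{cnt}_\sigma(X)$. Then $x<_\sigma y$, and (S1) gives $c(\{x,y\})=\{x,y\}$.

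Let $i$ be the $\sigma$-first threshold at which the counts of $x$ and $y$ differ. For the doubled vectors $2x$ and $2y$, the first such threshold is one of $2i-1$ and $2i$. Let $\theta$ be the other one. Add an individual and put
$$x'=(2x,\theta-1),\qquad y'=(2y,\theta-1),\qquad x''=(2x,\theta).$$
The counts of $x'$ and $x''$ differ only at $\theta$. So $x''<_\sigma y'$, and therefore $x''\in c(\{x'',y'\})$.

On the other hand, Proposition 3.4, (S3) and (S5) give
$$c(\{x',x'',y'\})=c(\{x',y'\})=\{x',y'\}.$$
This set meets $\{x'',y'\}$, so rationality requires $c(\{x'',y'\})\subseteq\{x',y'\}$. This is a contradiction. ■

**Theorem 4.6 (Closures that ignore duplicates).** *Every admissible closure that ignores duplicates is symmetric, is contained in one of the three inclusion closures, and is not rational. The inclusion closures are therefore exactly the maximal admissible closures that ignore duplicates.*

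**Proof.** Let $c$ be the rule of such a closure. Copying $a$ to $a'$ in $X$ gives the same set as renaming $a$ to $a'$ and then copying $a'$ to $a$. By Proposition 3.7, $c$ commutes with renaming one individual to a new name. Every renaming of a finite set is a composition of such steps, so the closure is symmetric.

Take $\sigma$ from Theorem 4.4. Let $X\subseteq\{0,\dots,n\}^I$ and $x\in\mathrm{inc}_\sigma(X)$. Put $r=|I|+1$, and let $\delta^*$ replace each individual $a$ by $r^{\,n-x_a}$ copies.

Consider $y\in X$ different from $x$, and let $\theta$ be the $\sigma$-first threshold with $x^{\ge\theta}\ne y^{\ge\theta}$. Since $y\not\prec_\sigma x$, some $a$ satisfies $x_a<\theta\le y_a$. Therefore
$$m_\theta(\delta^*y)\ge r^{\,n-\theta+1}>|I|\,r^{\,n-\theta}\ge m_\theta(\delta^*x),$$
while the counts agree at all earlier thresholds. Hence
$$\delta^*x\in\mathrm{cnt}_\sigma(\delta^*X)\subseteq c(\delta^*X)=\delta^*c(X).$$
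So $x\in c(X)$, which proves the containment. Maximality follows from Proposition 4.2.

If the closure were rational, it would be a counting closure by Theorem 4.5. But every counting rule selects both vectors of $\{(0,1),(1,0)\}$ and only the first of $\{(0,0,1),(1,1,0)\}$. So no counting closure ignores duplicates. ■

We can now compare symmetric closures with those that depend on an order. A linear order on the individual names defines the rule that selects the lexicographically least rank vector. This expresses the idea of [5] in terms of ranks. Let $\Vdash_{\mathit{ord}}$ consist of the conclusions obtained under every such order.

**Theorem 4.7.** *The counting closure for $\mathit{up}$ is the greatest symmetric admissible closure containing $\Vdash_{\mathit{ord}}$, and the only rational one.*

**Proof.** Let $x\in\mathrm{cnt}_{\mathit{up}}(X)$, and order the individuals by non-decreasing rank in $x$. Suppose that $y\in X$ is lexicographically smaller, with its first difference at $a$. Then $y_a<x_a$, and $y_b=x_b$ whenever $x_b<x_a$. So $y^{\ge\theta}\subseteq x^{\ge\theta}$ for all $\theta\le x_a$, strictly for $\theta=x_a$. This gives $y<_{\mathit{up}}x$, which is impossible. Hence some order selects $x$, and the counting closure for $\mathit{up}$ contains $\Vdash_{\mathit{ord}}$.

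From $\{(1,3),(2,2),(3,1)\}$, both $\mathrm{cnt}_{\mathit{down}}$ and $\mathrm{cnt}_{\mathit{mix}}$ select $(2,2)$, which no order selects. A menu for this set shows that neither of their closures contains $\Vdash_{\mathit{ord}}$. Now apply Theorems 4.4 and 4.5. ■

**Example 4.8.** Return to the two travellers. The TBox contains $\mathit{Penguin}\sqsubseteq \mathit{Bird}$, $\mathbf T(\mathit{Bird})\sqsubseteq \mathit{Fly}$ and $\mathbf T(\mathit{Penguin})\sqsubseteq\neg \mathit{Fly}$. The ABox contains $\mathit{Bird}(a)$, $\mathit{Penguin}(b)$, $\mathit{with}(a,b)$ and $\mathit{with}(b,a)$, and asserts $\neg \mathit{Fly}\sqcup\forall \mathit{with}.\mathit{Fly}$ of both individuals.

The minimal rank vectors are $(0,2)$, where both fly, and $(1,1)$, where neither does. The skeptical closure is undecided. The closures for $\mathit{down}$ conclude $\neg \mathit{Fly}(b)$, and those for $\mathit{up}$ and $\mathit{mix}$ conclude $\mathit{Fly}(b)$.

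One might wish the more specific default to prevail here, and also wish to keep every conclusion on which all orderings of individuals agree. By Theorem 4.7, no symmetric admissible closure does both.

**Example 4.9.** There are continuum many symmetric admissible closures. Let $Z(x)$ be the set of individuals of rank $0$ in $x$. For a real $t\ge1$, put
$$f(x,y)=|Z(x)\setminus Z(y)|-t\,|Z(y)\setminus Z(x)|.$$
Prefer $x$ to $y$ if $f(x,y)>0$, or if $x\le y$ and $x\ne y$.

Checking one individual at a time gives $f(x,z)\ge f(x,y)+f(y,z)$. Also, $x\le y$ implies $f(x,y)\ge0$. So the preference is a strict partial order. Since $f$ is additive over disjoint sets of individuals, selecting its minimal elements satisfies (S3), as in Proposition 4.2. The other conditions and symmetry are immediate. For two vectors whose zero sets are disjoint and have sizes $p>q>0$, only the first is selected iff $p/q>t$. So different values of $t$ give different closures.

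Finally, the maximal closures have the same worst-case complexity as the skeptical one.

**Theorem 4.10 (Complexity).** *For each of the three counting and three inclusion closures, deciding $K\Vdash C(a)$ is ExpTime-complete.*

**Proof.** The sets $E_i$ can be computed in exponential time [11, 12], and the height $n$ is at most the number of defaults. Having rank exactly $i$ is expressed by a concept of polynomial size. For each of the $(n+1)^{|I|}$ vectors $x$, two $\mathcal{ALC}$ tests of polynomial size decide whether $x\in V(K)$ and whether $C(a)$ holds in all models with vector $x$. Comparing all pairs of vectors then finds the selected ones. The total time is exponential.

Without defaults, each closure is classical instance checking in $\mathcal{ALC}$ with general TBoxes, which is ExpTime-hard. ■

## 5 Conclusions and Related Works

Under (P1)–(P6), the skeptical closure of [11] contains exactly the unavoidable conclusions. Every symmetric admissible closure lies between it and one of three rational closures. Rational Monotonicity is thus compatible with treating individuals alike, but not with ignoring duplicates.

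The postulates delimit these results. Agreement excludes approaches that already strengthen rational closure on the TBox, and ABox equivalence excludes priorities read from the direction of role assertions. We have not treated assertions $\mathbf T(C)(a)$ or logics with nominals, where disjoint unions are unavailable. Menus use disjunction, so the classification may also differ for lightweight DLs.

The skeptical closure is developed further in [12], and the approach based on orders in [5, 6]. Postulates and a representation theorem for defeasible reasoning in a restricted first-order language are given in [7]. Other recent proposals use ranking functions [13] or restricted defeasible inclusions with closed predicates [14]. For two variants of DL-Lite, the ABox has a unique extension [8], so conflicts such as Example 4.8 do not arise. To our knowledge, no earlier work determines the weakest and the maximal ABox extensions allowed by a set of postulates.

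Several of our ingredients are known. The correspondence between preferential rules and choice conditions such as (S1) and (S2) is standard [20]. Lexicographic comparisons by inclusion and by cardinality go back to [3] and [1, 16], where they are applied to formulas rather than individuals. Proposition 4.3 uses a familiar Ramsey argument for extracting rapidly growing or shrinking differences; see [4].

The closest mathematical results come from social choice, whose relevance to default reasoning was shown by Doyle and Wellman [10]. D'Aspremont and Gevers [9] consider complete orderings of utility vectors. They show that anonymity, separability, the strong Pareto principle and invariance under common increasing transformations leave only leximin and leximax. These correspond to our orders $\mathit{down}$ and $\mathit{up}$. Once Theorem 3.6 is available, Theorem 4.5 is an analogue of their result. The third order appears because rank $0$ is fixed, and transformations that fix a zero level have been studied by List [18]. Theorem 4.4 requires neither a complete ordering nor a selection defined by any binary relation, and we know of no counterpart to it in that literature. This generality is needed here, since preferential reasoning yields only path-independent choice in the sense of Plott [19].
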